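\documentclass[a4paper,leqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\K}[2]{\mathcal{K}\left(#1,#2\right)}
\newcommand{\Kc}[2]{\overline{\K{#1}{#2}}}
\newcommand{\opnorm}[1]{\left\Vert #1\right\Vert_{\mathrm{op}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Krylov solvability for every bounded injective operator]{Banach spaces on which every bounded injective operator is Krylov solvable and connections to spaces with few operators}
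\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Krylov solvability, inverse linear problems, complemented subspace, scalar-plus-compact property, non-separable Banach space}
\subjclass[2020]{47B01, 46B03, 46B26, 47A10, 65J10}

\begin{document}

\begin{abstract}
We construct infinite-dimensional complex Banach spaces on which the problem $Af=g$ is Krylov solvable for every bounded injective operator $A$ and every $g$ in its range. A complex Banach space embeds in such a space if and only if it contains no copy of $\ell^\infty$. These spaces are necessarily non-separable, and none of their infinite-dimensional closed Krylov subspaces has a topological complement. In our examples every bounded injective operator is invertible, and its inverse is a norm limit of polynomials in the operator. The construction needs no axioms beyond ZFC. It also gives spaces of arbitrarily large density on which every bounded operator is a compact perturbation of a multiple of the identity.
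\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Krylov method tries to solve a linear equation using only repeated applications of the operator to the datum. Given a bounded operator $A$ on a complex Banach space $X$ and the inverse linear problem
\begin{equation}\label{eq:problem}
Af=g\,,
\end{equation}
it draws its approximate solutions from the \emph{Krylov subspace}
\[
\K{A}{g}:=\mathrm{span}\{g,Ag,A^2g,\dots\}\,.
\]
Problem \eqref{eq:problem} is \emph{well-defined} if $A$ is injective and $g\in\ran A$. It is \emph{Krylov solvable} if it has a solution in $\Kc{A}{g}$. In finite dimension the first property implies the second, by the Cayley--Hamilton theorem. In infinite-dimensional Hilbert space the shift shows that it does not, and conditions on $A$ and $g$ that restore the implication are studied in \cite{CMN,CM}.

Caruso \cite{Caruso} has carried this study over to Banach space, with two criteria. The structural one \cite[Th.~2.6]{Caruso} presupposes that the closed Krylov subspace is complemented, and examples in $\ell^\infty$ show that a Krylov solvable problem may violate this assumption. The spectral one \cite[Th.~3.1, Cor.~3.3]{Caruso} gives polynomial approximation of $A^{-1}$ in norm when $0$ lies in the unbounded component of the resolvent set. We ask how far these results can be pushed by a choice of the space. The answer is that there are infinite-dimensional spaces on which the spectral criterion applies to \emph{every} bounded injective operator, while the structural criterion applies only to finite-dimensional Krylov subspaces. Moreover, the subspaces of such spaces are exactly the Banach spaces that contain no copy of $\ell^\infty$.

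The closest earlier work belongs to the theory of spaces with few operators. On the spaces of Gowers and Maurey \cite{GM} and of Argyros and Haydon \cite{AH}, every operator is a scalar plus a strictly singular or a compact operator, respectively. Every separable uniformly convex space embeds in a separable space with the latter property \cite{AFH}, and a reflexive real example has appeared recently \cite{Refl}. However, every infinite-dimensional separable or reflexive space carries well-defined problems that are not Krylov solvable. Avil\'es and Koszmider \cite{AvK} constructed a space $C(K)$ on which every injective operator is surjective. This property is necessary for our purpose, but no infinite-dimensional complex $C(K)$ space is an example either.

Our construction borrows two ideas. The use of a strong colouring of pairs to control operators is due to Shelah and Stepr\=ans \cite{SS} (see also \cite{Wark}), who obtained a non-separable space on which every operator is a scalar plus an operator of separable range. The use of damped extensions to keep $c_0$ out of a quotient is due to Bourgain and Pisier \cite{BP}, and was extended to non-separable spaces by Lopez-Abad \cite{LA}. The step added here is to apply the colouring to the linear relations of $\ell^\infty$. This forces every operator, after subtraction of a scalar, to factor through $\ell^\infty$ on each separable subspace.

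Section~\ref{sec:structure} collects the restrictions that a space must satisfy if all its well-defined problems are Krylov solvable. Section~\ref{sec:construction} contains the main results and the construction.

\subsection{Notation}~

All spaces are complex. We write $\mathscr{B}(X)$ for the bounded everywhere defined operators on $X$, $\opnorm{\cdot}$ for the operator norm, and $\1$ for the identity. Operators are bounded unless described as closed. A \emph{copy} of a space is a subspace isomorphic to it. An operator is \emph{completely continuous} if it maps weakly null sequences to norm null sequences. The cardinality of a set $I$ is $|I|$, and $[I]^2$ is the set of its two-element subsets. The successor of a cardinal $\nu$ is $\nu^+$, and $\mathfrak{c}=2^{\aleph_0}$. Standard facts are taken from \cite{AK,DS} for Banach spaces and from \cite{Jech} for set theory.

\section{Structural restrictions on the space}\label{sec:structure}

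We first give a name to the property under study.

\begin{definition}
A Banach space $X$ has the \emph{Krylov property} if, for every injective $A\in\mathscr{B}(X)$ and every $g\in\ran A$, the solution of $Af=g$ belongs to $\Kc{A}{g}$.
\end{definition}

\begin{proposition}\label{prop:necessary}
Let $X$ have the Krylov property.
\begin{itemize}
\item[(i)] Every injective $A\in\mathscr{B}(X)$ is surjective.
\item[(ii)] Every closed operator in $X$ with non-empty resolvent set belongs to $\mathscr{B}(X)$.
\item[(iii)] If $E\subset X$ is complemented and countably many bounded functionals separate its points, then $\dim E<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that $A$ is injective and $f\notin\ran A$. Choose $\phi\in X^*$ with $\phi(f)=1$ and put $A'x=Ax-\phi(Ax)f$. If $A'x=0$, then $Ax$ is a multiple of $f$, so $Ax=0$ and $x=0$. Thus $A'$ is injective. Its range lies in $\ker\phi$. For $g=A'f$ we therefore have $\Kc{A'}{g}\subset\ker\phi$, and this subspace misses the solution $f$.

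(ii) A resolvent is bounded and injective, and its range is the domain of the operator. Apply (i) and the closed graph theorem.

(iii) Let the norm one functionals $\phi_n$ separate the points of $E$. If $\dim E=\infty$, take a normalised basic sequence $(x_n)$ in $E$. The operator $x\mapsto\sum_n2^{-n}\phi_n(x)x_n$ on $E$ is injective. It is compact, so it is not surjective. Its direct sum with the identity on a complement of $E$ contradicts (i).
\end{proof}

\begin{corollary}\label{cor:necessary}
An infinite-dimensional space with the Krylov property is non-separable and contains no copy of $\ell^\infty$. None of its infinite-dimensional closed Krylov subspaces is complemented.
\end{corollary}

\begin{proof}
Countably many functionals separate the points of $\ell^\infty$ and of any separable space. Copies of $\ell^\infty$ are always complemented, and closed Krylov subspaces are separable. Now use Proposition~\ref{prop:necessary}(iii).
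\end{proof}

\begin{example}
An infinite-dimensional reflexive space has an infinite-dimensional separable complemented subspace \cite{Lin}, so it fails the Krylov property.

The same failure occurs in $C(K)$ for every infinite compact Hausdorff space $K$. Indeed, either $K$ is scattered and $C(K)$ has a complemented copy of $c_0$, or $K$ maps continuously onto $[0,1]$ (see \cite{Sem}). In the second case let $A$ be multiplication by a continuous map of $K$ onto the unit circle, and let $g=1$. Krylov solvability would make $1/z$ a uniform limit of polynomials on the circle, which it is not.
\end{example}

\section{A construction of spaces with the Krylov property}\label{sec:construction}

We state the two main theorems and their consequences first. The construction and the proofs follow.

\begin{theorem}\label{th:embedding}
Let $Z$ be a Banach space that contains no copy of $\ell^\infty$. Then $Z$ embeds isometrically in an infinite-dimensional Banach space $X$ on which every $A\in\mathscr{B}(X)$ has the form
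\[
A=\lambda\1+S\,,\qquad\lambda\in\C\,,
\]
where $S$ is weakly compact, completely continuous and not injective. In particular, $S^2$ is compact.
\end{theorem}

\begin{theorem}\label{th:compact}
For every infinite cardinal $\nu$ there is a Banach space $X$ of density greater than $\nu$ on which every $A\in\mathscr{B}(X)$ has the form $\lambda\1+S$, where $S$ is compact and not injective.
\end{theorem}

\begin{corollary}\label{cor:krylov}
Let $X$ be as in Theorem~\ref{th:embedding} or Theorem~\ref{th:compact}, and let $A\in\mathscr{B}(X)$ be injective. Then the resolvent set $\rho(A)$ is connected and contains $0$, and
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\Big(\min_{\deg p\leqslant n}\opnorm{A^{-1}-p(A)}\Big)^{1/n}=0\,.
\end{equation}
In particular, $X$ has the Krylov property.
\end{corollary}

\begin{proof}
Write $A=\lambda\1+S$. Since $S$ is not injective, $\lambda\neq0$. The rest is a standard argument (cf.\ \cite{Nev}). As $S^2$ is compact, every point of $\sigma(A)\setminus\{\lambda\}$ is an isolated eigenvalue whose Riesz projection has finite rank \cite[Sect.~VII.4]{DS}. Hence $\rho(A)$ is connected and contains $0$.

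Fix $\varepsilon>0$ and let $P$ be the Riesz projection of the finite set $\{\zeta\in\sigma(A):|\zeta-\lambda|>\varepsilon|\lambda|\}$. There is a polynomial $r$ with $r(0)=1$ and $r(A)P=0$. Define polynomials $p_n$ by $1-zp_n(z)=r(z)(1-z/\lambda)^n$. Then
\[
A^{-1}-p_n(A)=A^{-1}r(A)(\1-A/\lambda)^n(\1-P)\,.
\]
The spectral radius of $(\1-A/\lambda)(\1-P)$ is at most $\varepsilon$, and $\deg p_n<n+\deg r$. So the upper limit in \eqref{eq:rate} is at most $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:characterisation}
A Banach space embeds in a space with the Krylov property if and only if it contains no copy of $\ell^\infty$. The embedding may then be taken isometric.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:embedding} with Corollaries~\ref{cor:necessary} and~\ref{cor:krylov}.
\end{proof}

\begin{remark}
The assumptions on $A$ in Corollary~\ref{cor:krylov} leave little to improve. By Proposition~\ref{prop:necessary}(ii), the corollary covers all closed injective operators with non-empty resolvent set. Injectivity cannot be dropped: if $A$ has rank one and $A^2=0$, then no non-zero $g\in\ran A$ gives a Krylov solvable problem.
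\end{remark}

\begin{remark}
A projection $\lambda\1+S$ with $S^2$ compact has finite rank if $\lambda=0$, and finite-dimensional kernel otherwise. So the spaces in both theorems are indecomposable. Indecomposable spaces of arbitrarily large density were obtained in \cite{KSS} under the generalised continuum hypothesis, which we do not assume. Argyros and Haydon \cite{AHicm} asked whether every space without a copy of $\ell^\infty$ embeds in an indecomposable space. Koszmider and Silber \cite{KS} proved this for spaces of density at most $\mathfrak c$ that do not have $\ell^\infty$ as a quotient. Theorem~\ref{th:embedding} gives a positive answer for all complex spaces.
\end{remark}

\subsection{The space $X$}\label{sec:space}~

Fix a Banach space $Z$ and an infinite cardinal $\nu\geqslant|Z|$, and put $\kappa=(2^\nu)^{+++}$. The cardinal $\kappa$ is regular, and
\begin{equation}\label{eq:cardinals}
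\max\{\mathfrak c,|Z^*|\}\leqslant2^\nu<\kappa\,,\qquad\kappa^{\aleph_0}=\kappa\,,
\end{equation}
the last equality by Hausdorff's formula.

Let $B$ be the closed unit ball of $\ell^\infty$. Let $L$ be the vector space with Hamel basis $([u])_{u\in B}$, equipped with the norm $\Vert\sum c_u[u]\Vert_1=\sum|c_u|$. The linear map
\[
q:L\to\ell^\infty\,,\qquad q[u]=u\,,
\]
is a surjective contraction, and $|L|=\mathfrak c$.

We use one non-elementary result of set theory. It is a special case of a theorem of Shelah \cite{Shelah} (see also \cite{Rinot}), usually written $\mathrm{Pr}_1(\kappa,\kappa,\kappa,\aleph_0)$.
\begin{quote}
\emph{Let $\kappa=\theta^{++}$ with $\theta$ infinite and regular. There is a map $c:[\kappa]^2\to\kappa$ such that, for every $\xi<\kappa$, every family of $\kappa$ pairwise disjoint non-empty finite subsets of $\kappa$ has two distinct members $b,b'$ with $c=\xi$ on $b\times b'$.}
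\end{quote}
We need it in the following form.

\begin{lemma}\label{lem:colouring}
There is a map $d:[\kappa]^2\to L$ with the following property. Let $w\in L$, let $I\subset\kappa$ with $|I|=\kappa$, and let $(b_\alpha)_{\alpha\in I}$ be pairwise disjoint finite subsets of $\kappa$ with $\alpha\in b_\alpha$. Then there is an infinite $H\subset I$ such that, for distinct $\alpha,\beta\in H$, we have $d(\alpha,\beta)=w$ and $d=0$ on all other pairs in $b_\alpha\times b_\beta$.
\end{lemma}

\begin{proof}
Write $\kappa=\mu^+$ and identify $\kappa$ with a subset of $\{0,1\}^\mu$. The traces of the basic open sets form a family $\mathcal U$ of at most $\mu$ subsets of $\kappa$. For every finite $b\subset\kappa$ and $\alpha\in b$, some $U\in\mathcal U$ satisfies $U\cap b=\{\alpha\}$. Composing Shelah's map with a surjection, we may take its set of colours to be $L\times\mathcal U$. If $c(\alpha,\beta)=(v,U)$, put $d(\alpha,\beta)=v$ when $\alpha,\beta\in U$, and $d(\alpha,\beta)=0$ otherwise.

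Given $w$ and $(b_\alpha)$, shrink $I$, keeping its cardinality, so that a single $U$ satisfies $U\cap b_\alpha=\{\alpha\}$ for all $\alpha\in I$. Call $\{\alpha,\beta\}\in[I]^2$ good if $c=(w,U)$ on $b_\alpha\times b_\beta$. Every subset of $I$ of cardinality $\kappa$ contains a good pair. By the Erd\H{o}s--Dushnik--Miller theorem $\kappa\to(\kappa,\aleph_0)^2$, there is an infinite $H\subset I$ all of whose pairs are good. This set is as required.
\end{proof}

A finite set $F\subset\kappa$ is \emph{$w$-homogeneous} if $d=w$ on $[F]^2$. Partition $\kappa$ into sets $I_t$, $t<\kappa$, each of cardinality $\kappa$. We call them \emph{levels}. For $s\leqslant\kappa$ form the algebraic direct sum
\[
V_s=Z\oplus\bigoplus_{t<s}\bigoplus_{\alpha\in I_t}L\,,\qquad V=V_\kappa\,.
\]
Let $j_\alpha:L\to V$ be the inclusion of the $\alpha$-th summand, and put $e_{\alpha,u}=j_\alpha[u]$.

By \eqref{eq:cardinals}, $V$ has $\kappa$ subspaces of at most countable dimension, and each lies in some $V_t$ with $t<\kappa$. List them in order type $\kappa$, repeating each $\kappa$ times. Let $Y_t$ be the $t$-th entry if that entry lies in $V_t$, and $\{0\}$ otherwise. Then $Y_t\subset V_t$, and every subspace of $V$ of at most countable dimension equals some $Y_t$.

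We now define by recursion norms $\Vert\cdot\Vert_s$ on $V_s$ and linear isometries $\iota_s:Y_s\to\ell^\infty$. Suppose this has been done for all $t<s$. For $t<s$ and $\alpha\in I_t$ define a subspace $L_t\subset L$ and a linear map $n_\alpha:L_t\to V_{t+1}$ by
\begin{equation}\label{eq:defect}
L_t=q^{-1}(\iota_tY_t)\,,\qquad n_\alpha(w)=j_\alpha w-\tfrac12\,\iota_t^{-1}qw\,.
\end{equation}
Call a linear functional $\phi$ on $V_s$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $|\phi(z)|\leqslant\Vert z\Vert_Z$ for $z\in Z$;
\item[(A2)] $|\phi(e_{\alpha,u})|\leqslant1$ for all $e_{\alpha,u}\in V_s$;
\item[(A3)] for all $t<s$, $w\in L_t$ and $w$-homogeneous $F\subset I_t$,
\[
\Big(\sum_{\alpha\in F}|\phi(n_\alpha(w))|^3\Big)^{1/3}\leqslant3\Vert w\Vert_1\,.
\]
\end{itemize}
Put $\Vert x\Vert_s=\sup|\phi(x)|$, the supremum being over all admissible $\phi$. It is finite by (A1) and (A2).

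Let $t<s$ and let $\phi$ be admissible on $V_t$. By the Hahn--Banach theorem there is $\omega\in(\ell^\infty)^*$ with $\Vert\omega\Vert\leqslant1$ and $\omega\circ\iota_t=\phi|_{Y_t}$. For $\alpha\in I_t$, the \emph{neutral extension} of $\phi$ to $j_\alpha L$ is given by $\phi(j_\alpha w)=\frac12\omega(qw)$. It satisfies
\begin{equation}\label{eq:neutral}
|\phi(e_{\alpha,u})|\leqslant\tfrac12\quad(u\in B)\,,\qquad\phi\circ n_\alpha=0\,.
\end{equation}
Extending neutrally level by level, we obtain an admissible extension of $\phi$ to $V_s$. Restrictions of admissible functionals are admissible as well, so $\Vert\cdot\Vert_s$ agrees with $\Vert\cdot\Vert_t$ on $V_t$.

On $V_0=Z$ we recover the norm of $Z$. For $\alpha\in I_t$, the coefficient functional of $e_{\alpha,u}$ is admissible on $V_{t+1}$. Hence $\Vert x\Vert_s>0$ for all $x\in V_{t+1}\setminus V_t$, and $\Vert\cdot\Vert_s$ is a norm. If $s<\kappa$, the normed space $Y_s$ is separable, so we may choose a linear isometry $\iota_s:Y_s\to\ell^\infty$. This completes the recursion.

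Let $X$ be the completion of $(V,\Vert\cdot\Vert_\kappa)$. It contains $Z$ isometrically. Distinct vectors $e_{\alpha,u}$ on one level are at distance at least $1$, so $X$ has density $\kappa$. We have $\Vert e_{\alpha,u}\Vert\leqslant1$. For $w$ and $F$ as in (A3), H\"older's inequality gives
\begin{equation}\label{eq:upper}
\Big\Vert\sum_{\alpha\in F}c_\alpha n_\alpha(w)\Big\Vert\leqslant3\Vert w\Vert_1\Big(\sum_{\alpha\in F}|c_\alpha|^{3/2}\Big)^{2/3}\,.
\end{equation}
Consequently, the admissible functionals on $V$ are exactly the restrictions of the elements of the unit ball of $X^*$.

\subsection{Proofs of Theorems~\ref{th:embedding} and~\ref{th:compact}}~

The proofs rest on two properties of $X$, which are established in the lemmas below. Every operator on $X$ has most of the vectors $n_\alpha(w)$ as eigenvectors, and operators from $\ell^\infty$ to $X/Z$ are compact.

\begin{proof}[Proof of Theorem~\ref{th:embedding}]
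Let $X$ be the space just constructed, and let $A\in\mathscr{B}(X)$. Call an operator \emph{small} if it is weakly compact and completely continuous. By Lemma~\ref{lem:small}, every operator from $\ell^\infty$ to $X$ is small.

Fix $t<\kappa$. Since $|L_t|\leqslant\mathfrak c$ and $\kappa$ is regular, Lemma~\ref{lem:rigidity} provides a single $\alpha\in I_t$ such that $An_\alpha(w)\in\C n_\alpha(w)$ for all $w\in L_t$. Thus every non-zero vector of the linear space $n_\alpha(L_t)$ is an eigenvector of $A$. So there is $\lambda_t\in\C$ such that $S_t=A-\lambda_t\1$ vanishes on $n_\alpha(L_t)$.

On $\ker q\subset L_t$ we have $n_\alpha=j_\alpha$, so $S_t$ vanishes on $j_\alpha(\ker q)\neq\{0\}$. In particular $S_t$ is not injective, and
\[
S_tj_\alpha=Rq
\]
for a linear map $R:\ell^\infty\to X$. This map is bounded, because $Ru=S_te_{\alpha,u}$ for $u\in B$. Given $y\in Y_t$, choose $w\in L_t$ with $qw=\iota_ty$. Then $S_tn_\alpha(w)=0$ reads
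\begin{equation}\label{eq:factorisation}
S_ty=2R\,\iota_ty\,.
\end{equation}
Hence the restriction of $S_t$ to $\overline{Y_t}$ is small.

Choose $t_0$ with $\dim Y_{t_0}=\infty$, and put $\lambda=\lambda_{t_0}$ and $S=S_{t_0}$. Every separable subspace of $X$ lies in $\overline{Y_t}$ for some $t$ with $Y_t\supset Y_{t_0}$. For such $t$, the operator $(\lambda_t-\lambda)\1=S-S_t$ is small on $\overline{Y_{t_0}}$. If $\lambda_t\neq\lambda$, the Eberlein--\v{S}mulian theorem would make the unit ball of $\overline{Y_{t_0}}$ compact. Therefore $S_t=S$, and $S$ is small on every separable subspace. Both conditions defining smallness are sequential, so $S$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
Take $Z=\{0\}$ and the given $\nu$ in the construction. By Lemma~\ref{lem:compact}, the operator $R$ in \eqref{eq:factorisation} is now compact. So the operator $S$ of the preceding proof is compact on every separable subspace, and hence compact.
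\end{proof}

We turn to the lemmas. For a finite set $a\subset\kappa\times B$, let $\pi(a)$ be its projection to $\kappa$, and put
\[
V(a)=Z+\mathrm{span}\{e_{\alpha,u}:(\alpha,u)\in a\}\,.
\]
We call $a$ \emph{saturated} if $n_\alpha(w)\in V(a)$ whenever $t<\kappa$, the indices $\alpha,\beta\in\pi(a)\cap I_t$ are distinct, and $w=d(\alpha,\beta)$ belongs to $L_t$.

\begin{lemma}\label{lem:saturation}
Every finite subset of $\kappa\times B$ is contained in a finite saturated set.
\end{lemma}

\begin{proof}
We show by induction on $s\leqslant\kappa$ that if $V(a)\subset V_s$, then there is a finite saturated $a'\supset a$ with $V(a')\subset V_s$. The case $s=0$ and the limit case are immediate. Let $s=t+1$. Saturation on level $t$ requires finitely many vectors $n_\alpha(w)$. Add to $a$ the indices of the basis vectors that occur in them. Since $n_\alpha(w)\in j_\alpha L+V_t$, the set $\pi(a)\cap I_t$ does not change, so no new requirement arises on level $t$. Now apply the induction hypothesis to the part of the enlarged set below level $t$.
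\end{proof}

\begin{lemma}\label{lem:extension}
Let $a$ be saturated. Let $\psi$ be a linear functional on $V(a)$ that satisfies \textup{(A1)}, satisfies \textup{(A2)} for $(\alpha,u)\in a$, and satisfies \textup{(A3)} whenever $F\subset\pi(a)$ and $|F|\geqslant2$. Then $\psi$ has an extension $\phi\in X^*$ with $\Vert\phi\Vert\leqslant1$ such that
\begin{equation}\label{eq:tame}
|\phi(e_{\alpha,u})|\leqslant\tfrac12\ \text{ for }(\alpha,u)\notin a\,,\qquad\phi\circ n_\alpha=0\ \text{ for }\alpha\notin\pi(a)\,.
\end{equation}
\end{lemma}

\begin{proof}
The last hypothesis makes sense because, by saturation, the vectors that it involves lie in $V(a)$.

Start with $\phi=\psi$ on $Z$. Suppose that $\phi$ is admissible on $V_t$ and agrees with $\psi$ on $V_t\cap V(a)$. For $\alpha\in I_t\setminus\pi(a)$, use the neutral extension. For $\alpha\in I_t\cap\pi(a)$, put $\phi(e_{\alpha,u})=\psi(e_{\alpha,u})$ if $(\alpha,u)\in a$, and $\phi(e_{\alpha,u})=0$ otherwise. By \eqref{eq:neutral}, both (A2) and \eqref{eq:tame} hold on level $t$.

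In (A3), only the indices in $F\cap\pi(a)$ contribute. If there are at least two of them, the hypothesis on $\psi$ applies to $F\cap\pi(a)$. Otherwise it suffices to note that, by \eqref{eq:defect},
\begin{equation}\label{eq:single}
|\phi(n_\alpha(w))|\leqslant\Vert w\Vert_1+\tfrac12\Vert qw\Vert_\infty\leqslant\tfrac32\Vert w\Vert_1\,.
\end{equation}
So $\phi$ is admissible on $V_{t+1}$. At limit ordinals take unions.
\end{proof}

\begin{lemma}\label{lem:rigidity}
Let $A\in\mathscr{B}(X)$, $t<\kappa$ and $w\in L_t$. Then the set of $\alpha\in I_t$ with $An_\alpha(w)\notin\C n_\alpha(w)$ has cardinality less than $\kappa$.
\end{lemma}

\begin{proof}
Suppose not, so that in particular $w\neq0$. By the Hahn--Banach theorem and the regularity of $\kappa$, there are $\delta>0$, a set $I\subset I_t$ of cardinality $\kappa$, and norm one functionals $\psi_\alpha\in X^*$ such that
\[
\psi_\alpha(n_\alpha(w))=0\,,\qquad\psi_\alpha(An_\alpha(w))>3\delta\qquad(\alpha\in I)\,.
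\]
Choose $x_\alpha\in V$ with $\Vert x_\alpha-An_\alpha(w)\Vert<\delta$. By Lemma~\ref{lem:saturation} there is a saturated set $a_\alpha$ with $x_\alpha,n_\alpha(w)\in V(a_\alpha)$. Note that $\alpha\in\pi(a_\alpha)$.

We shrink $I$ twice, keeping its cardinality. First, by the $\Delta$-system lemma, we may assume that $\pi(a_\alpha)\cap\pi(a_\beta)=r$ for all distinct $\alpha,\beta\in I$, where $r$ is a fixed finite set disjoint from $I$. Second, we may assume that neither $a_*=a_\alpha\cap(r\times B)$ nor $\psi_\alpha|_{V(a_*)}$ depends on $\alpha$, since by \eqref{eq:cardinals} these data take at most $2^\nu$ values.

The sets $b_\alpha=\pi(a_\alpha)\setminus r$ are pairwise disjoint, and $\alpha\in b_\alpha$. Fix $k\in\N$, and let $H$ consist of $k$ elements of the infinite set that Lemma~\ref{lem:colouring} gives for $w$ and $(b_\alpha)$. Put $a=\bigcup_{\alpha\in H}a_\alpha$. Any two of the sets $a_\alpha$ intersect in $a_*$. So there is a linear functional $\psi$ on $V(a)$ that agrees with $\psi_\alpha$ on $V(a_\alpha)$ for each $\alpha\in H$.

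We claim that $a$ is saturated and that Lemma~\ref{lem:extension} applies to $\psi$. Conditions (A1) and (A2) are clear. Let $s<\kappa$ and $0\neq v\in L_s$, and let $F\subset\pi(a)\cap I_s$ be $v$-homogeneous with $|F|\geqslant2$. We must show that the vectors $n_\beta(v)$, $\beta\in F$, lie in $V(a)$ and that $\psi$ satisfies (A3) on them. There are two cases.
\begin{itemize}
\item[(i)] $F$ meets at most one of the sets $b_\alpha$. Then $F\subset\pi(a_\alpha)$ for some $\alpha\in H$. The vectors lie in $V(a_\alpha)$, where $\psi$ equals the admissible functional $\psi_\alpha$.
\item[(ii)] $F$ meets at least two of them. Then every element of $F\setminus r$ forms a pair of non-zero colour $v$ with an element of a different set $b_\alpha$. By the choice of $H$, it follows that $F\setminus r\subset H$, $v=w$ and $s=t$. For $\beta\in F\setminus r$ we thus have $n_\beta(w)\in V(a_\beta)$ and $\psi(n_\beta(w))=0$. Fix one $\alpha\in F\setminus r$. As $a_\alpha$ is saturated, the remaining vectors $n_\beta(w)$, $\beta\in F\cap r$, lie in $V(a_\alpha)$. So (A3) for $\psi$ and $F$ reduces to (A3) for $\psi_\alpha$ and $F\cap r$.
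\end{itemize}
This proves the claim.

Let $\phi$ be the resulting extension of $\psi$. For $\alpha\in H$,
\[
\operatorname{Re}\phi(An_\alpha(w))\geqslant\operatorname{Re}\psi_\alpha(x_\alpha)-\delta\geqslant\delta\,.
\]
The set $H$ is $w$-homogeneous, so \eqref{eq:upper} gives
\[
k\delta\leqslant\Big\Vert A\sum_{\alpha\in H}n_\alpha(w)\Big\Vert\leqslant3\opnorm{A}\Vert w\Vert_1\,k^{2/3}\,.
\]
This is false for large $k$.
\end{proof}

From now on $Q:X\to X/Z$ is the quotient map, and we identify $(X/Z)^*$ with the annihilator of $Z$ in $X^*$.

\begin{lemma}\label{lem:convexity}
Let $x\in X/Z$, let $(h_m)$ be weakly null in $X/Z$, and let $0<\tau\leqslant\frac12$. Then
\begin{equation}\label{eq:convexity}
\liminf_m\Vert x+h_m\Vert\geqslant(1-\tau^3)\Vert x\Vert+\frac{\tau}{4}\liminf_m\Vert h_m\Vert\,.
\end{equation}
\end{lemma}

\begin{proof}
By density and Lemma~\ref{lem:saturation}, we may assume that $x$ lies in the finite-dimensional space $D=QV(a)$ for a saturated $a$. Take a norming functional for $x$ in $(X/Z)^*$, restrict it to $V(a)$, and apply Lemma~\ref{lem:extension}. We obtain $\phi\in(X/Z)^*$ that satisfies $\Vert\phi\Vert\leqslant1$, $\phi(x)=\Vert x\Vert$ and \eqref{eq:tame}.

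Let $\chi\in X^*$ vanish on $V(a)$, with $\Vert\chi\Vert\leqslant1$. We claim that
\begin{equation}\label{eq:smooth}
\Vert\phi+\tau\chi\Vert\leqslant(1+\tau^3)^{1/3}\,.
\end{equation}
The functional $\phi+\tau\chi$ vanishes on $Z$, and it satisfies (A2) by \eqref{eq:tame}. Consider $w$ and $F$ as in (A3). If $|F\cap\pi(a)|\leqslant1$, then \eqref{eq:tame}, \eqref{eq:single} and Minkowski's inequality bound the left side of (A3) by $(\frac32+3\tau)\Vert w\Vert_1\leqslant3\Vert w\Vert_1$. If $|F\cap\pi(a)|\geqslant2$, then saturation gives $\chi(n_\alpha(w))=0$ for $\alpha\in F\cap\pi(a)$, whereas $\phi(n_\alpha(w))=0$ for $\alpha\in F\setminus\pi(a)$. The left side is then at most $3(1+\tau^3)^{1/3}\Vert w\Vert_1$. This proves \eqref{eq:smooth}.

For each $m$ choose such a $\chi$ with $\chi(h_m)=\dist(h_m,D)$. By \eqref{eq:smooth},
\[
(1+\tau^3)^{1/3}\Vert x+h_m\Vert\geqslant\Vert x\Vert+\operatorname{Re}\phi(h_m)+\tau\dist(h_m,D)\,.
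\]
Here $\phi(h_m)\to0$. Put $\gamma=\liminf_m\dist(h_m,D)$. Since $\dim D<\infty$, there is $y\in D$ with $\Vert h_m-y\Vert\to\gamma$ along a subsequence. Weak lower semicontinuity of the norm gives $\Vert y\Vert\leqslant\gamma$, and so $\liminf_m\Vert h_m\Vert\leqslant2\gamma$. Finally, $(1+\tau^3)^{-1/3}\geqslant1-\tau^3\geqslant\frac12$, and \eqref{eq:convexity} follows.
\end{proof}

The last two lemmas use a theorem of Rosenthal \cite{Ros}: \emph{every operator from $\ell^\infty$ into a Banach space that contains no copy of $\ell^\infty$ is weakly compact.}

\begin{lemma}\label{lem:compact}
Every operator $R:\ell^\infty\to X/Z$ is compact.
\end{lemma}

\begin{proof}
First, $X/Z$ contains no copy of $c_0$. Otherwise, take a sequence $(h_m)$ equivalent to the unit vector basis of $c_0$, with $\Vert h_m\Vert\geqslant1$. Let $M<\infty$ be the supremum of the norms of finite sums of distinct terms. Applying \eqref{eq:convexity} to these sums gives $M\geqslant(1-\tau^3)M+\tau/4$, which is false for small $\tau$.

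By Rosenthal's theorem, $R$ is therefore weakly compact. Identify $\ell^\infty$ with $C(\beta\N)$. The image of the dual unit ball under $R^*$ is a relatively weakly compact set of measures. Hence it is a uniformly integrable subset of $L^1(\mu)$ for some probability measure $\mu$ on $\beta\N$ \cite[Sect.~IV.9]{DS}.

Suppose that $R$ is not compact. Then there are $\delta>0$ and real-valued $v_m\in B$ with $\Vert Rv_m-Rv_l\Vert\geqslant2\delta$ for $m\neq l$. We may assume that $(v_m)$ converges weakly in $L^2(\mu)$. The functions $r_m=(v_{m+1}-v_m)/2$ are real and satisfy
\[
|r_m|\leqslant1\,,\qquad\Vert Rr_m\Vert\geqslant\delta\,,\qquad r_m\to0\ \text{ weak$^*$ in }L^\infty(\mu)\,.
\]
In particular, $(R(ur_m))_m$ is weakly null for every $u\in\ell^\infty$.

Choose norm one functionals $\chi_m$ with $\chi_m(Rr_m)\geqslant\delta$. By uniform integrability we may assume that $r_m\,R^*\chi_m$ converges weakly in $L^1(\mu)$ to some $\varrho$. Then $\int\varrho\,\rd\mu\geqslant\delta$, and
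\begin{equation}\label{eq:persist}
\liminf_m\Vert R(ur_m)\Vert\geqslant\Big|\int u\varrho\,\rd\mu\Big|\qquad(u\in\ell^\infty)\,.
\end{equation}

Fix an integer $k\geqslant8$ and put $\tau=k^{-1/3}$. We choose $m_1,\dots,m_k$ successively and form the Riesz products
\[
u_0=1\,,\qquad u_l=u_{l-1}\big(1+\mathrm{i}\,k^{-1/2}r_{m_l}\big)\quad(1\leqslant l\leqslant k)\,.
\]
As the $r_m$ are real, $\Vert u_l\Vert_\infty\leqslant(1+1/k)^{k/2}<2$. Suppose that $|\int u_{l-1}\varrho\,\rd\mu|>\delta/2$, as is the case for $l=1$. By weak$^*$ convergence, the same holds for $u_l$ if $m_l$ is large. Apply \eqref{eq:convexity} with $x=Ru_{l-1}$ and $h_m=\mathrm{i}\,k^{-1/2}R(u_{l-1}r_m)$, and use \eqref{eq:persist}. For large $m_l$ we obtain
\[
\Vert Ru_l\Vert\geqslant\Vert Ru_{l-1}\Vert-\frac{2\opnorm{R}}{k}+\frac{\delta}{8}\,k^{-5/6}\,.
\]
Summing over $l$ gives $2\opnorm{R}\geqslant\Vert Ru_k\Vert\geqslant\frac{\delta}{8}k^{1/6}-2\opnorm{R}$. This is false for large $k$.
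\end{proof}

\begin{lemma}\label{lem:small}
If $Z$ contains no copy of $\ell^\infty$, then every operator from $\ell^\infty$ to $X$ is weakly compact and completely continuous.
\end{lemma}

\begin{proof}
Weakly compact operators on $\ell^\infty$ are completely continuous, by the Dunford--Pettis property. So by Rosenthal's theorem it suffices to show that $X$ contains no copy of $\ell^\infty$. This is a standard three-space argument.

Suppose that an operator $R:\ell^\infty\to X$ satisfies $\Vert Ru\Vert\geqslant\Vert u\Vert_\infty$ for all $u$. By Lemma~\ref{lem:compact}, $QR$ is compact, so $QR\mathbf{e}_n\to0$ for the unit vectors $\mathbf{e}_n$. Choose an infinite $M_0\subset\N$ and vectors $x_n\in X$ with $Qx_n=QR\mathbf{e}_n$ and $\sum_{n\in M_0}\Vert x_n\Vert\leqslant\frac12$. Then
\[
R'u=Ru-\sum_{n\in M_0}u(n)x_n
\]
is an isomorphic embedding of $\ell^\infty(M_0)$ into $X$. The operator $QR'$ is compact and vanishes on finitely supported sequences.

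For every infinite $M\subset M_0$ there is a unit vector $u_M\in\ell^\infty(M)$ with $QR'u_M\neq0$, since $Z$ contains no copy of $\ell^\infty$. Let $M$ run through an uncountable family of infinite subsets of $M_0$ with pairwise finite intersections. For some $\delta>0$, a sequence of distinct members of the family satisfies $\Vert QR'u_M\Vert\geqslant\delta$. Deleting finitely many coordinates from each of the corresponding vectors makes their supports disjoint and leaves their images under $QR'$ unchanged. A bounded, disjointly supported sequence in $\ell^\infty$ is weakly null, so this contradicts the compactness of $QR'$.
\end{proof}

\begin{remark}
All the spaces constructed here have density greater than $\mathfrak c$, whereas Corollary~\ref{cor:necessary} excludes only countable density. We have not determined the least density of an infinite-dimensional space with the Krylov property.
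\end{remark}

\end{document}
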